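# Admission Depth: Bounding Undetectable Corruption of Stochastic Tools under Stateful Squatting

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic tool can return a valid answer that was never recorded at admission, and a squatter can hide invalid answers among such novelties. We determine how many it can hide from the best possible verifier. Suppose the trusted tool has at most $K$ possible responses per input and each probe was recorded $r$ times. With one call per probe and an unlimited bank, the largest undetectable fraction of impossible answers is
$$(1+o(1))\,\frac{K-1}{K-1+r^2}\qquad\text{as }K+r\to\infty .$$
Order $\sqrt K$ admission passes are therefore necessary and sufficient. For $r\ge2$, repeating each probe $m\ge2$ times removes this floor if the squatter is memoryless, but a squatter with memory keeps a fraction of order $\min\{1,K/(r(r+m))\}$. We also determine the order for finite banks of at least polynomial size. The upper bounds are explicit gates that assume no margin and no independence among the candidate's answers. The lower bounds hold against every verifier.

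## 1 Introduction

An agent that calls third-party tools must check that a registered name still runs the tool it once trusted. ProbeID (Chen et al., 2026) records the responses of the trusted tool, called the gold, in an attested bank and later replays the probes. It accepts a sole candidate when its mean distance to the bank does not exceed the gold's self distance by more than a confidence radius. Its guarantees assume independent observations and a positive margin between gold and squatter. In its census, 16 of 59 tools are classed as nondeterministic.

However, on a stochastic tool the squatter chooses the margin. Let the gold return one value with probability $1/10$ and spread the rest evenly over 99 others, so that two passes agree with probability $1/55$. A squatter that returns the common value with probability $2/11$, and garbage otherwise, also agrees with the reference with probability $1/55$. Under exact equality its margin is zero, although 82% of its answers are values the gold never returns. Averaging the distance over more passes does not change this.

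To separate the limits of one comparison from the limits of the bank itself, we ask: **with $r$ admission passes, what fraction of impossible answers can a squatter get past every verifier?** A natural guess is $K/r$, the order of the gold's unrecorded mass. The answer is quadratic in $r$.

The contributions are the following.

- A sharp law for one call per probe, including its leading constant, uniformly in $K$ and $r$ (Theorem 1).
- Matching bounds in the number of responses, admission passes, repeated calls and bank entries, against squatters that coordinate their answers (Theorem 2).
- An attack whose transcript has exactly the law of an honest tool with a different gold, so that no bank size exposes it (Appendix C).

## 2 Related work

**Auditing stochastic endpoints.** Model Equality Testing (Gao et al., 2025) applies a kernel two-sample test (Gretton et al., 2012) to a hosted model, and AgentProv (Wang et al., 2026) uses a permutation test on tool choices. Both model repeated queries as independent draws. Under that assumption two samples per side remove the floor studied here. Theorem 2 shows what is lost when the provider remembers its queries.

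**Unseen outcomes.** Counting unrecorded answers follows Good (1953) and gives the bound $K/(er)$ in our setting. Alternating weights on counts go back to Good and Toulmin (1956). Wu and Yang (2019) combine Chebyshev estimators with moment matching to estimate support size, and Ferreira Pinto and Harms (2025) extend the method to testing. We take this general method from them. Those results concern a single distribution and save a logarithmic factor over a linear number of samples.

**Few samples from many distributions.** Tian et al. (2017) and Vinayak et al. (2019) learn a population of $N$ coins from $t$ tosses each, at Wasserstein rates $1/t$ and $1/\sqrt{t\log N}$. Our crossover at $r\approx\log B$ has the same origin. Garg et al. (2023) test properties of an average distribution and find a separation between one and two samples per source. These works do not consider out-of-support answers or adversarially dependent repeats. We know of no earlier sharp bound for either in this regime.

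**Extremal polynomials.** The polynomial in Appendix B is a weighted Chebyshev polynomial of Bernstein–Szegő type (Akhiezer, 1956; Szegő, 1939). Appendix E uses the classical description of Jacobi polynomials as entries of rotation matrices (see Haagerup and Schlichtkrull, 2014). We derive what we need of both.

## 3 Verification against a stochastic reference

### 3.1 Problem setup

The bank has $B$ distinct inputs. On input $b$ the gold draws its canonicalized response from an unknown law $p_b$ with at most $K\ge2$ atoms in a countably infinite alphabet. Admission records $r\ge1$ draws $R_{b,1},\dots,R_{b,r}$ from each $p_b$, all independent.

A check calls the candidate $m\ge1$ times on each input and receives a table $Y=(Y_{b,i})$. The *honest* candidate fills row $b$ with fresh independent draws from $p_b$. A general candidate may know every $p_b$ and may give $Y$ any joint law. We require only that it does not see the recorded responses, so that for a fixed gold $Y$ is independent of $R$. This covers every stateful candidate queried in a fixed order.

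Chen et al. call a value corrupted when the gold would not have returned it. An agent that issues an input once receives the first answer, so we define the *corruption rate* as
$$\chi=\frac1B\,\#\{b:\ p_b(Y_{b,1})=0\}.$$
A *gate* is any randomized rule that reads $(R,Y)$ and accepts or refuses. It knows $K$ but not the laws $p_b$.

### 3.2 The score gate

The gate below is specified by scores $g_{a,k}\in[-H,H]$ and a bound $u$ on the honest mean score.

> **Algorithm 1 (Score gate).**
> 1. For each entry $b$, let $a$ be the number of occurrences of $Y_{b,1}$ among the $m$ answers, and $k$ its number of occurrences among the $r$ recorded responses.
> 2. Give the entry the score $g_{a,k}$.
> 3. Accept if the mean score is at most $u+2.5H/\sqrt B$.

The scores are designed so that an impossible first answer scores 1 and no answer has negative expected score. Individual scores may be negative, which lets the gold's recorded answers cancel its unrecorded ones. For $r=2$ and $m=1$, the scores behind Theorem 1 are $g_{1,k}=\big(-\frac{K-1}{K+3}\big)^k$.

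## 4 Corruption guarantee under squatting

**Definition 1 (Resolution).** A gate has resolution $\varphi$ if, for every gold,

1. it accepts the honest candidate with probability at least $0.95$, and
2. every candidate satisfies $\Pr[\text{accept and }\chi\ge\varphi]\le0.05$.

Write $\Phi_B(K,r,m)\le1$ for the infimum of the attainable resolutions.

**Theorem 1 (One call per probe).** Let
$$\varphi^\star=\frac{K-1}{K-1+r^2},\qquad \kappa=\max\Big\{\frac{K-1}{r},\sqrt r\Big\}.$$
Then
$$(1-7\kappa^{-1/3})\,\varphi^\star\le\liminf_{B\to\infty}\Phi_B(K,r,1)\le\limsup_{B\to\infty}\Phi_B(K,r,1)\le\varphi^\star .$$

Since $\kappa^3\ge K-1$ and $\kappa^2\ge r$, the ratio of the two bounds tends to one whenever $K+r\to\infty$.

**Theorem 2 (Repeated calls and finite banks).** There are absolute constants $c,C>0$ such that the following holds. Let $r\ge2$, $m\ge1$ and $B\ge(r+m)^{20}$, and put
$$\ell=\min\Big\{r,\ \frac{\log B}{\log(2+m/r)}\Big\}.$$
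Then
$$c\min\Big\{1,\frac{K}{\ell(r+m)}\Big\}\le\Phi_B(K,r,m)\le C\min\Big\{1,\frac{K}{\ell(r+m)}\Big\}.$$

**Proposition 1 (One admission pass).** For every $m$, $\Phi_B(K,1,m)\to1-1/K$ as $B\to\infty$.

The proofs are in Appendices A to E. For the lower bounds, the squatter and an honest tool with a different gold produce the same, or nearly the same, law of $(R,Y)$. The attack draws each row of $Y$ in advance, so choosing the order of calls adaptively does not help the verifier.

## 5 Consequences

**Table 1. The undetectable fraction depends on both depth and memory.**

| Candidate | Passes and calls | Bank | Resolution |
|---|---|---|---|
| arbitrary | $r=1$, any $m$ | unlimited | $1-1/K$ |
| arbitrary | $m=1$ | unlimited | $(1+o(1))\,(K-1)/(K-1+r^2)$ |
| arbitrary | $r\ge2$ | unlimited | $\Theta(\min\{1,K/(r(r+m))\})$ |
| arbitrary | $r\ge2$ | $B\ge(r+m)^{20}$ | $\Theta(\min\{1,K/(\ell(r+m))\})$ |
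| memoryless | $r,m\ge2$ | unlimited | $0$ |

### Result 1: depth against width

Fix a target resolution $\varepsilon\in(0,1)$ and let $m=1$. With an unlimited bank, the number of passes needed is $(1+o(1))\sqrt{K(1-\varepsilon)/\varepsilon}$ as $K\to\infty$. No number of extra probes replaces these passes.

For small $\varepsilon$, Theorem 2 shows that this depth needs $\log B$ of order $\sqrt K$. With a bank of size $K^{20}$, the depth needed is of order $K/\log K$.

### Result 2: the value of memory

Suppose the candidate answers input $b$ with independent draws from a law $q_b$, and $r=m=2$. The standard kernel statistic
$$\mathbf 1[R_{b,1}=R_{b,2}]+\mathbf 1[Y_{b,1}=Y_{b,2}]-\mathbf 1[R_{b,1}=Y_{b,1}]-\mathbf 1[R_{b,2}=Y_{b,2}]$$
has mean $\|p_b-q_b\|_2^2$. If $q_b$ puts mass $c_b$ outside the support of $p_b$, Cauchy–Schwarz bounds this mean below by $c_b^2/K$. Averaging over the bank gives the last row of Table 1.

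Memory changes the order of the cost. With two passes, a small constant resolution takes $\Theta(K)$ calls per probe instead of two. With one pass, repeated calls gain nothing.

### Result 3: selection with the gold present

Let $m=1$, and run the attack of Theorem 1 with $r+1$ in place of $r$. Treat the last pass as the answer of a live gold candidate. The $r+2$ responses on each input then have the law of an honest transcript, so they are exchangeable.

If the two candidates are listed in random order, every selection rule returns the squatter as often as the gold, on average over the attack's random gold. The squatter's expected corruption rate is at least $(1-o(1))(K-1)/(K-1+(r+1)^2)$.

## 6 Limitations

The gates need a bound $K$ and a reference hidden from the candidate. They control impossible answers and say nothing about distorted frequencies of possible ones. Corruption is measured on bank inputs, so protecting live traffic also requires probes that look like real calls.

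We determine the leading constant for $m=1$ and for $r=1$, in both cases with an unlimited bank. Elsewhere we determine only the order. The exponent 20 is not optimized, and we report no experiments.

## 7 Conclusion

An attested bank for a stochastic tool has a resolution floor set by its depth. With one call per probe the floor is asymptotically $(K-1)/(K-1+r^2)$. Repeated calls lower it, but no fixed number of them removes it against a squatter with memory.

# Appendix

## A The score gate

Every polynomial of degree at most $r$ can be written as
$$G_a(x)=\sum_{k=0}^r g_{a,k}\binom rk x^k(1-x)^{r-k},$$
so we specify the scores through the polynomials $G_1,\dots,G_m$.

**Lemma 1.** Suppose that $|g_{a,k}|\le H$, that $G_a\ge0$ on $[0,1]$, and that $G_a(0)=1$. Suppose also that every law $p$ with at most $K$ atoms satisfies
$$\sum_y\sum_{a=1}^m\binom{m-1}{a-1}p(y)^a(1-p(y))^{m-a}\,G_a(p(y))\le u. \tag{A.1}$$
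Then Algorithm 1 has resolution $u+5H/\sqrt B$.

*Proof.* For the honest candidate the entry scores are independent, and the mean of each is the left side of (A.1).

For any candidate, condition on $Y$. The scores are again independent, since they now depend on separate rows of $R$. Entry $b$ has conditional mean $G_a(p_b(Y_{b,1}))\ge\mathbf 1[p_b(Y_{b,1})=0]$, so the mean score has conditional expectation at least $\chi$.

In both cases Hoeffding's inequality bounds the probability of a one-sided deviation of $2.5H/\sqrt B$ by $e^{-3.125}<0.05$. ∎

## B An alternating quadrature rule

Fix an integer $L\ge1$ and a real $\kappa>0$. Put $\lambda(x)=1+(\kappa^2-1)x$.

**Lemma 2.**

(i) There is a polynomial $W$ of degree at most $L$ with $W(0)=(L+\kappa)^2$, $W\ge0$ and $xW(x)\le\lambda(x)$ on $[0,1]$.

(ii) There are nodes $0=x_0<\dots<x_{L+1}=1$ and weights $\alpha_j>0$ with $\alpha_0=1$ such that
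$$\sum_{j=0}^{L+1}(-1)^j\alpha_jf(x_j)=0\quad\text{whenever }\deg f\le L. \tag{B.1}$$
They satisfy
$$A:=\sum_{j\text{ odd}}\alpha_j=\frac{L+\kappa}{\kappa},\qquad Z:=\sum_{j\text{ odd}}\frac{\alpha_j}{x_j}=(L+\kappa)\Big(L+\frac1\kappa\Big),$$
and, if $\kappa\ne1$, $\ \sum_{j\text{ odd}}\alpha_jx_j=A/(\kappa+1)$.

*Proof.* Put $x=\sin^2\theta$ for $0\le\theta\le\pi/2$, and write
$$E(\theta)=e^{iL\theta}(\cos\theta+i\kappa\sin\theta)=\sqrt{\lambda(x)}\,e^{i\psi(\theta)}.$$
The phase $\psi$ increases from $0$ to $(L+1)\pi/2$, with $\psi'=L+\kappa/\lambda$.

*The polynomial.* The ratio
$$\frac{\operatorname{Im}E}{\sin\theta}=\frac{\sin L\theta}{\sin\theta}\cos\theta+\kappa\cos L\theta$$
is an even or odd polynomial of degree $L$ in $\cos\theta$, equal to $L+\kappa$ at $\theta=0$. Its square is therefore a polynomial $W$ of degree $L$ in $x$. It satisfies $xW=\lambda\sin^2\psi$, which proves (i).

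*The rule.* Let $x_j$ be the point where $\psi=j\pi/2$. Consider
$$\Omega=\tfrac14\sin2\theta\,\operatorname{Im}E^2=\tfrac14\lambda\sin2\theta\sin2\psi.$$
This is a cosine polynomial of degree $L+2$ in $2\theta$, hence a polynomial of degree $L+2$ in $x$. Its zeros are the $x_j$. Using $dx/d\theta=\sin2\theta$, we get
$$\Omega'(x_j)=(-1)^j\,\frac{L\lambda(x_j)+\kappa}{\epsilon_j},$$
where $\epsilon_j=1$ at the two endpoints and $\epsilon_j=2$ otherwise. The divided difference $\sum_jf(x_j)/\Omega'(x_j)$ vanishes for $\deg f\le L$. This is (B.1) with
$$\alpha_j=\frac{\epsilon_j(L+\kappa)}{L\lambda(x_j)+\kappa}.$$

*The three sums.* Apply (B.1) to $\partial_\kappa W$. This polynomial equals $2(L+\kappa)$ at $0$. At the other nodes $\sin2\psi=0$, so it equals $2\kappa\sin^2\psi$, which is $2\kappa$ for odd $j$ and $0$ for even $j$. Hence $\kappa A=L+\kappa$.

Applying (B.1) to $W$ gives $(L+\kappa)^2=Z+(\kappa^2-1)A$, which yields $Z$.

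Finally, $\sum_{j\text{ odd}}\epsilon_j=L+1$, so $\sum_{j\text{ odd}}\alpha_j(L\lambda(x_j)+\kappa)=(L+\kappa)(L+1)$. This rearranges to
$$(\kappa^2-1)\sum_{j\text{ odd}}\alpha_jx_j=(\kappa-1)A. \qquad∎$$

## C A squatter that passes as a different gold

Fix an integer $1\le L\le r$ and reals $\kappa>0$, $\tau\in(0,1)$ and $w_0>0$. Take the nodes and weights of Lemma 2. Let $\rho$ be the probability law with mass $\alpha_j/(Zx_j)$ at $x_j$ for odd $j$. A variable $\xi\sim\rho$ satisfies
$$\mathbb E\xi=A/Z,\qquad \mathbb E\xi^2=\frac{\mathbb E\xi}{\kappa+1}\quad(\kappa\neq1). \tag{C.1}$$

**The honest scenario.** Use the symbols $0,\dots,K-1$. Draw $\xi_1,\dots,\xi_{K-1}$ independently from $\rho$, put $w_y=\xi_y/(1-\tau\xi_y)$ for $y\ge1$, and let $p$ be proportional to $(w_0,\dots,w_{K-1})$. Draw the $r$ recorded responses and the $m$ answers independently from $p$.

**Varying one symbol.** Fix $y\ge1$ and condition on the other weights. Let $S=\sum_{z\ne y}w_z$, and let $q(z)=w_z/S$ for $z\ne y$. For $0\le j\le L+1$ define
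$$d_j=1-\tau x_j+\frac{x_j}{S},\qquad t_j=\frac{x_j}{Sd_j},\qquad p^j=t_j\delta_y+(1-t_j)q.$$
If $\xi_y=x_j$, then $p=p^j$. Moreover,
$$d_jt_j=x_j/S,\qquad d_j(1-t_j)=1-\tau x_j>0. \tag{C.2}$$

Call $S$ *good* if
$$d_j^L\le(1-t_j)^{r-L+m-1}\quad\text{for all }j. \tag{C.3}$$
This forces $d_j\le1$, and hence $t_j\ge x_j/S$. The law of $S$ does not depend on $y$. Put
$$h_0=\frac{K-1}{Z}\,\mathbb E\Big[\frac{\mathbf 1[S\text{ good}]}{S}\Big],\qquad \zeta=\max_{j,\ S\text{ good}}\Pr[\mathrm{Bin}(r,t_j)>L],$$
where the maximum runs over the values that $S$ can take.

**Lemma 3.**

(i) If $L=r$, then $\liminf_B\Phi_B(K,r,m)\ge h_0$.

(ii) If $B\zeta\le1/8$ and $Bh_0\ge32$, then $\Phi_B(K,r,m)\ge h_0/4$.

*Proof.* We first modify the honest joint law of $(p,Y_1,\dots,Y_m)$ on a single input.

*Step 1: the modified measure.* Fix $y$ and the other weights, with $S$ good. Let $\nu_j$ be the probability law under which $p=p^j$, $Y_1=y$, and $Y_2,\dots,Y_m$ are independent draws from $q$.

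For odd $j$, consider the event that $\xi_y=x_j$, $Y_1=y$ and $y$ does not recur. It contributes
$$\frac{\alpha_j}{Zx_j}\,t_j(1-t_j)^{m-1}\,\nu_j$$
to the conditional honest law. Add to that law the signed measure
$$\sum_{j=0}^{L+1}(-1)^j\beta_j\nu_j,\qquad \beta_j=\frac{\alpha_j\,d_j^L}{ZS\,(1-t_j)^{r-L}}.$$
By (C.3), $\beta_j\le\alpha_j(1-t_j)^{m-1}/(ZS)$ for all $j$. Since $1/S\le t_j/x_j$ for odd $j$, we remove no more mass than is present.

Do this for every $y\ge1$ and every choice of the other weights with $S$ good, weighting each choice by its probability. The removals come from disjoint events, so the result is a nonnegative measure $\nu$. Under $\nu_0$ we have $p(Y_1)=t_0=0$, and $\beta_0=1/(ZS)$. Hence $\nu$ gives mass $h_0$ to corrupted first answers.

*Step 2: the observed law.* Draw $R_1,\dots,R_r$ independently from $p$. Under $p^j$, a reference word with $k$ copies of $y$ has probability $t_j^k(1-t_j)^{r-k}$, times a product of values of $q$ that does not depend on $j$. For $k\le L$, (C.2) gives
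$$\sum_j(-1)^j\beta_jt_j^k(1-t_j)^{r-k}=\frac1{ZS^{k+1}}\sum_j(-1)^j\alpha_j\,x_j^k(1-\tau x_j)^{L-k}=0$$
by (B.1). So only words with $k>L$ change their mass.

Taking $f=1$ in (B.1) gives $\sum_j\alpha_j=2A$, so $\sum_j\beta_j\le2A/(ZS)$. The law of $(R,Y)$ therefore changes by at most $2\zeta Ah_0$ in $\ell_1$ norm. For good $S$,
$$\frac{A}{ZS}\le\sum_{j\text{ odd}}\frac{\alpha_j}{Zx_j}\,t_j,$$
and the right side is the conditional honest mean of $p(y)$. Averaging and summing over $y$ gives $Ah_0\le1$. The change is thus at most $2\zeta$.

In particular, the total mass of $\nu$ is within $2\zeta$ of $1$. After normalizing $\nu$, the law of $(R,Y)$ is within total variation $2\zeta$ of the honest one. The first answer is corrupted with probability $h\ge h_0/(1+2\zeta)$.

*Step 3: the bank.* Draw the $B$ pairs $(p_b,Y_b)$ independently from the normalized $\nu$. For a fixed gold this defines a legal candidate, which draws row $b$ from the conditional law given $p_b$ without seeing $R$.

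A gate that satisfies condition 1 of Definition 1 accepts the honest scenario with probability at least $0.95$. It therefore accepts this scenario with probability at least $0.95-2B\zeta$. Also, $B\chi\sim\mathrm{Bin}(B,h)$.

In case (i), $\zeta=0$ and $h=h_0$. For every $\varphi<h_0$ we have $\Pr[\chi\ge\varphi]\to1$.

In case (ii), $h\ge h_0/2$, and Chebyshev's inequality gives $\Pr[\chi<h/2]\le4/(Bh)\le1/4$. Hence $\Pr[\text{accept and }\chi\ge h_0/4]\ge0.45$.

In both cases condition 2 fails on average over the gold, and so it fails for some fixed gold. ∎

## D Proofs of Theorem 1 and Proposition 1

**Upper bound.** Apply Lemma 2(i) with $L=r$ and parameter $\kappa_0=(K-1)/r$, and set $G_1=W/(r+\kappa_0)^2$. For a law $p$ with at most $K$ atoms,
$$\sum_yp(y)G_1(p(y))\le\frac{\sum_{y:\,p(y)>0}\lambda(p(y))}{(r+\kappa_0)^2}\le\frac{K-1+\kappa_0^2}{(r+\kappa_0)^2}=\frac{\kappa_0}{r+\kappa_0}=\varphi^\star.$$
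The scores do not depend on $B$, so Lemma 1 gives $\limsup_B\Phi_B\le\varphi^\star$.

**Lower bound.** Take $\kappa$ as in the theorem and put $\eta=\kappa^{-1/3}$. We may assume $\eta<1/7$, since otherwise the claim is trivial. Use Appendix C with
$$m=1,\qquad L=r,\qquad \tau=1-\eta,\qquad w_0=\frac1\tau-\mu+\eta,$$
where
$$\mu=\frac{(K-2)A}{Z}=\frac{K-2}{r\kappa+1}\le1.$$
Condition (C.3) now says that $d_j\le1$ for all $j$. Thus $S$ is good exactly when $S\ge1/\tau$.

Let $X=\sum_{z\ne0,y}\xi_z$. By (C.1), $\mathbb EX=\mu$ and
$$\operatorname{Var}X\le\sum_{z\ne0,y}\mathbb E\xi_z^2=\frac{\mu}{\kappa+1}\le\eta^3.$$
Since $S\ge w_0+X$, Chebyshev's inequality gives
$$\Pr[S\text{ good}]\ge\Pr[X\ge\mu-\eta]\ge1-\eta.$$
Since $w_z\le\xi_z+\xi_z^2/\eta$ for $z\ge1$,
$$\mathbb ES\le\frac1\tau+\eta+\eta^2\le1+4\eta.$$
Cauchy–Schwarz then yields
$$\mathbb E\Big[\frac{\mathbf 1[S\text{ good}]}S\Big]\ge\frac{\Pr[S\text{ good}]^2}{\mathbb ES}\ge\frac{(1-\eta)^2}{1+4\eta}\ge1-6\eta.$$

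It remains to bound $Z=(r^2+r\kappa)(1+1/(r\kappa))$. If $\kappa=(K-1)/r$, the first factor is $r^2+K-1$. If $\kappa=\sqrt r$, it is $r^2(1+1/\kappa)$. In both cases $Z\le(K-1+r^2)(1+1/\kappa)^2$, so
$$\frac{K-1}{Z}\ge(1-2\eta^3)\varphi^\star\ge(1-\eta)\varphi^\star.$$
Hence $h_0\ge(1-7\eta)\varphi^\star$, and Lemma 3(i) completes the proof. ∎

**Proof of Proposition 1.** For the upper bound, apply the gate above with $r=1$ to the first answers.

For the lower bound, let each $p_b$ be a point mass at an independent uniform choice among $K$ symbols. Let the squatter answer every call with an independent uniform symbol. Then $(R,Y)$ has the same law as for an honest candidate whose gold is uniform on those symbols, while $\chi\to1-1/K$ in probability. Conclude as in Step 3 of Lemma 3. ∎

## E Proof of Theorem 2

### E.1 Upper bound

Fix an integer $1\le n\le r/2$. Put $M=m+r-2n\ge m$ and $N=M+2n=r+m$. For $1\le a\le M$ define
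$$Q_a(x)=\sum_{i=0}^n(-1)^i\binom ni\binom{n+M}{a+i}x^i(1-x)^{n-i},$$
and set
$$G_a(x)=(1-x)^{r-2n}\,\frac{Q_a(x)^2}{\binom{n+M}{a}^2}.$$
Each $G_a$ has degree at most $r$, is nonnegative on $[0,1]$, and equals $1$ at $0$.

**The honest mean.** For a binary form $\sum_kf_kU^kV^{N-k}$, the quantity $\sum_kf_k^2/\binom Nk$ is the squared Euclidean norm of the associated symmetric tensor. It is therefore invariant under rotations of $(U,V)$.

Put $s=\sqrt x$ and $c=\sqrt{1-x}$, and rotate $U^nV^{n+M}$ to $(cU+sV)^n(-sU+cV)^{n+M}$. The coefficient of $U^{n+a}V^{n+M-a}$ in this form is $(-s)^ac^{M-a}Q_a(x)$. Hence
$$\sum_{a=1}^M\frac{x^a(1-x)^{M-a}Q_a(x)^2}{\binom N{n+a}}\le\frac1{\binom Nn}.$$
Since $\binom{m-1}{a-1}\le\binom{M-1}{a-1}$, each atom of $p$ contributes at most $\max_a\gamma_a$ to (A.1), where
$$\gamma_a=\frac{\binom{M-1}{a-1}\binom N{n+a}}{\binom Nn\binom{n+M}a^2}.$$
Direct computation gives
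$$\gamma_1=\frac1{(n+1)(n+M)},\qquad \frac{\gamma_{a+1}}{\gamma_a}=\frac{(M-a)(a+1)^2}{a(n+a+1)(n+M-a)}\le\frac{(a+1)^2}{a(a+2)}.$$
The product of the last ratios telescopes and is less than $2$, so $\gamma_a\le2\gamma_1$. Since $n+M\ge(r+m)/2$, condition (A.1) holds with
$$u=\frac{4K}{n(r+m)}.$$

**The size of the scores.** Let $b_i=\binom{n+M}{a+i}/\binom{n+M}a$, so that $0\le b_i\le N^i/i!$. Expanding $Q_a^2$ gives
$$|g_{a,k}|\binom rk=\sum_{i+i'=k}\binom ni\binom n{i'}b_ib_{i'}\le\binom{2n}k\frac{(2N)^k}{k!}.$$
Using $\binom rk\ge r^k/(e^kk!)$, we obtain
$$|g_{a,k}|\le\binom{2n}k\Big(\frac{2eN}r\Big)^k\le\Big(1+\frac{2eN}r\Big)^{2n}\le H_0^{2n},\qquad H_0=7\Big(1+\frac mr\Big).$$

**The choice of $n$.** Take
$$n=\Big\lfloor\min\Big\{\frac r2,\ \frac{\log B}{8\log H_0}\Big\}\Big\rfloor.$$
We have $H_0\le(r+m)^{5/2}$, so $n\ge1$. We also have $H_0\le(2+m/r)^3$, so $n\ge\ell/48$. Finally $H_0^{2n}\le B^{1/4}$, and Lemma 1 gives
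$$\Phi_B\le\frac{192K}{\ell(r+m)}+5B^{-1/4}\le\frac{193K}{\ell(r+m)}.$$
Together with $\Phi_B\le1$, this proves the upper bound.

### E.2 Lower bound

Use Appendix C with
$$L=\min\Big\{r,\Big\lceil\frac{\log(8B)}{\log(2+m/r)}\Big\rceil\Big\},\qquad\kappa=L,\qquad\tau=\frac12,\qquad w_0=\frac{16(r+m)}L.$$
Then $L\le3\ell$, $A=2$ and $Z=2(L^2+1)\le4L^2$.

**Every $S$ is good.** Since $S\ge w_0\ge16$, we have $1/2\le d_j\le1-x_j/4$. Put $\omega=L/(2(r+m))\le1$. Then $t_j\le2x_j/w_0=\omega x_j/4$, and Bernoulli's inequality gives
$$1-t_j\ge1-\omega x_j/4\ge(1-x_j/4)^\omega.$$
As $\omega(r-L+m-1)\le L$, condition (C.3) follows.

**The corrupted mass.** We have $w_z\le2\xi_z$ for $z\ge1$, so $\mathbb ES\le w_0+4(K-1)/Z$. By Jensen's inequality,
$$h_0\ge\frac{K-1}{Z\,\mathbb ES}\ge\frac{K-1}{64L(r+m)+4(K-1)}.$$
In particular $h_0\ge1/(68(r+m)^2)$, so $Bh_0\ge32$.

**The unmatched tail.** If $L=r$, then $\zeta=0$. Otherwise $t_j\le L/(8(r+m))$ gives
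$$\zeta\le\binom rL\Big(\frac{L}{8(r+m)}\Big)^L\le\Big(\frac{er}{8(r+m)}\Big)^L\le\Big(2+\frac mr\Big)^{-L}\le\frac1{8B}.$$

Lemma 3(ii) now gives
$$\Phi_B\ge\frac{h_0}4\ge\frac{K-1}{768\,\ell(r+m)+16(K-1)},$$
which is at least an absolute constant times $\min\{1,K/(\ell(r+m))\}$. ∎
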